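# A Short Proof of the Complexity Bound for the Inexact Alternating Minimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the complexity bound of Pu, Jones and Zeilinger for the inexact alternating minimization algorithm (inexact AMA). We write the dual gap as a sum of two nonnegative terms, one for each minimization step. Each exact step decreases the squared distance to a dual solution by enough to pay for its own term. The computational errors are translations between these steps, and the triangle inequality handles them. The resulting bound is stronger than the original one, whose printed form needs two corrections of scale; one-dimensional examples show that both are necessary. We also obtain the linear rate for quadratic costs, the bound for the accelerated variant and the bound for distributed optimization.

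## I. Introduction

The alternating minimization algorithm (AMA) of Tseng [1] and its accelerated variant FAMA [2] solve convex problems with two linearly coupled blocks by treating one block at a time. In distributed optimization and control, the sub-problems are usually solved only approximately. In [3], Pu, Jones and Zeilinger quantified the effect of these errors. Their main result, Theorem III.5, bounds the dual gap at the averaged iterate by $1/k$ times the square of a term that collects the initial distance and the errors.

The proof in [3] identifies inexact AMA with an inexact proximal-gradient method on the dual problem and then invokes Schmidt, Le Roux and Bach [4]. In [4], the authors combine the descent lemma with an $\epsilon$-subdifferential description of the inexact proximal step. The resulting error terms involve the unknown distances from the iterates to the solution, so a lemma on nonlinear recursions is needed to bound those distances. In [5], such terms are treated by a separate quasi-Fejér estimate. The most economical version of the argument known to us is that of Salzo [6, Lemmas 3.3 and 3.4]. It still uses the descent lemma, the $\epsilon$-subdifferential decomposition and a discrete Bihari–LaSalle inequality.

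The proof given here uses none of these three tools, and it does not need the equivalence with an inexact proximal-gradient method. The earlier arguments estimate the whole dual function at the *output* of an iteration. We estimate its smooth part at the *input* of the first minimization, and its nonsmooth part at the *exact output* of the second. Neither estimate then contains an error term. The contributions are as follows:

- We prove the main theorem of [3] from two error-free inequalities and the triangle inequality (Lemma III.3 and Theorem III.4).
- We strengthen the bound. The factor $2$ in front of the accumulated errors becomes $1$, which is best possible, and the square roots of the errors disappear.
- We show that the formula printed in [3] is false without two corrections involving the step size. The statement we prove is the corrected one (Sections III-C and V).
- We derive the linear, accelerated and distributed bounds of [3], with the same corrections.

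The individual ingredients have precedents. The splitting of the gap into two Bregman-type terms is used by Bredies and Lorenz [7]. Our first inequality is a form of co-coercivity, and is the one telescoped for the gradient method in [8, Theorem 2.1]. The second is the classical proximal-point inequality, see e.g. [9]. In [10, Section 5.1], two objectives are evaluated at different points and reconciled by Lipschitz continuity. In [11, Corollary 6], errors in Douglas–Rachford splitting are handled by viewing the square root of a potential as a Euclidean norm. Our contribution is to combine these ideas so that the errors of inexact AMA fall between exact half-steps.

## II. Preliminaries

### A. Notation

The Euclidean norm is denoted by $\|\cdot\|$, and $\rho(A)=\|A^TA\|$. Convex functions may take the value $+\infty$. A function $f$ is strongly convex with modulus $\sigma_f>0$ if $f-\frac{\sigma_f}{2}\|\cdot\|^2$ is convex. We write $L(\psi)$ for a Lipschitz constant of $\psi$ on the whole space. We set $L(\psi)=\infty$ if there is none, with the convention $\infty\cdot 0=0$.

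### B. Optimality conditions

We use two textbook facts.

**(F1)** A closed proper function $h$ that is strongly convex with modulus $\sigma$ has a unique minimizer $\bar x$, and $h(x)\ge h(\bar x)+\frac\sigma2\|x-\bar x\|^2$ for all $x$.

**(F2)** If $\bar z$ minimizes $g+q$, where $g$ is proper convex and $q$ is differentiable, then $\bar z$ minimizes $g+\langle\nabla q(\bar z),\cdot\rangle$.

## III. Complexity bounds for inexact AMA and its accelerated variant

**Problem III.1.**
$$\min_{x,z}\ f(x)+g(z)\qquad\text{s.t.}\quad Ax+Bz=c .$$

The dual function is $D=-\phi-\psi$, where $\phi$ and $\psi$ are the convex functions
$$\phi(\lambda)=\sup_x\{\langle\lambda,Ax\rangle-f(x)\},\qquad \psi(\lambda)=\sup_z\{\langle\lambda,Bz-c\rangle-g(z)\}.$$
We denote the minimizer of $f(x)-\langle\lambda,Ax\rangle$ by $x(\lambda)$.

### A. Inexact AMA

> **Algorithm 1** (Inexact AMA [3]). Choose $\lambda^0$ and $\tau>0$ with $\tau\rho(A)\le\sigma_f$. For $k=1,2,\dots$:
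>
> 1. $\tilde x^k=x^k+\delta^k$, where $x^k=x(\lambda^{k-1})$.
> 2. $\tilde z^k=z^k+\theta^k$, where $z^k$ minimizes $g(z)-\langle\lambda^{k-1},Bz\rangle+\frac\tau2\|c-A\tilde x^k-Bz\|^2$.
> 3. $\lambda^k=\lambda^{k-1}+\tau(c-A\tilde x^k-B\tilde z^k)$.

**Assumption III.2.** The functions $f$ and $g$ are closed, proper and convex, and $f$ is strongly convex with modulus $\sigma_f$. As is implicit in [3], the minimum in Step 2 is attained, and $D$ attains a finite maximum at some $\lambda^\star$.

The errors $\delta^k$ and $\theta^k$ are arbitrary. We abbreviate
$$R=\|\lambda^0-\lambda^\star\|,\qquad a_k=\|A\delta^k\|,\qquad b_k=\|B\theta^k\|,\qquad \bar\lambda^k=\frac1k\sum_{p=1}^k\lambda^p .$$

With $x^\star=x(\lambda^\star)$, the dual gap splits as $D(\lambda^\star)-D(\lambda)=P(\lambda)+Q(\lambda)$, where
$$
\begin{aligned}
P(\lambda)&=\phi(\lambda)-\phi(\lambda^\star)-\langle\lambda-\lambda^\star,Ax^\star\rangle,\\
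Q(\lambda)&=\psi(\lambda)-\psi(\lambda^\star)+\langle\lambda-\lambda^\star,Ax^\star\rangle .
\end{aligned}
$$
Step 3 splits accordingly into two exact half-steps, each followed by a translation:
$$
\begin{aligned}
\nu^k&=\lambda^{k-1}-\tau A(x^k-x^\star), &\qquad \tilde\nu^k&=\nu^k-\tau A\delta^k,\\
\mu^k&=\tilde\nu^k-\tau(Ax^\star+Bz^k-c), &\qquad \lambda^k&=\mu^k-\tau B\theta^k .
\end{aligned}
$$
The following lemma shows that each half-step pays for one part of the gap.

**Lemma III.3.** *Under Assumption III.2, we have $0\le 2\tau P(\lambda)\le\|\lambda-\lambda^\star\|^2$ and $Q(\lambda)\ge0$ for all $\lambda$. Moreover, for all $k\ge1$,*
$$2\tau P(\lambda^{k-1})+\|\nu^k-\lambda^\star\|^2\le\|\lambda^{k-1}-\lambda^\star\|^2,\tag{1}$$
$$2\tau Q(\mu^k)+\|\mu^k-\lambda^\star\|^2\le\|\tilde\nu^k-\lambda^\star\|^2.\tag{2}$$

*Proof.* Taking $x=x^\star$ in the supremum defining $\phi$ gives $P\ge0$. Now let $u=\lambda-\lambda^\star$, $x=x(\lambda)$ and $r=A(x-x^\star)$. Then
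$$P(\lambda)=\langle u,r\rangle-\big[f(x)-f(x^\star)-\langle\lambda^\star,r\rangle\big].$$
By (F1), the bracket is at least $\frac{\sigma_f}2\|x-x^\star\|^2\ge\frac\tau2\|r\|^2$. Hence
$$2\tau P(\lambda)\le\|u\|^2-\|u-\tau r\|^2,$$
which gives both (1) and the upper bound on $P$.

The function $Q$ is convex, $Q(\lambda^\star)=0$ and $P+Q\ge0$. For $0<t\le1$ it follows that
$$tQ(\lambda)\ge Q(\lambda^\star+tu)\ge-P(\lambda^\star+tu)\ge-\frac{t^2\|u\|^2}{2\tau}.$$
Dividing by $t$ and letting $t\to0$ gives $Q\ge0$.

Since $\mu^k=\lambda^{k-1}+\tau(c-A\tilde x^k-Bz^k)$, fact (F2) applied to Step 2 says that $z^k$ attains the supremum defining $\psi(\mu^k)$. Using the same $z^k$ in the supremum defining $\psi(\lambda^\star)$, we obtain
$$Q(\mu^k)\le\langle\mu^k-\lambda^\star,d\rangle,\qquad d=Ax^\star+Bz^k-c.$$
Expanding $\|\tilde\nu^k-\lambda^\star\|^2=\|\mu^k-\lambda^\star+\tau d\|^2$ gives (2). ∎

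**Theorem III.4.** *Let $\{\lambda^k\}$ be generated by Algorithm 1 under Assumption III.2. For all $k\ge1$,*
$$D(\lambda^\star)-D(\bar\lambda^k)\le\frac1{2\tau k}\Big(R+\tau\sum_{p=1}^k(a_p+b_p)\Big)^2+\frac{2\tau L(\psi)}k\sum_{p=1}^kb_p .\tag{3}$$

*Proof.* For $S\ge0$, let $V(S,v)=(2\tau S+\|v-\lambda^\star\|^2)^{1/2}$. This is the Euclidean norm of the pair $(\sqrt{2\tau S},\,v-\lambda^\star)$, so it is $1$-Lipschitz in $v$. Put
$$S_0=0,\qquad S_k=S_{k-1}+P(\lambda^{k-1})+Q(\mu^k).$$
Going backwards through one iteration, with (2) in the second line and (1) in the fourth, we get
$$
\begin{aligned}
V(S_k,\lambda^k)&\le V(S_k,\mu^k)+\tau b_k\\
&\le V\big(S_{k-1}+P(\lambda^{k-1}),\tilde\nu^k\big)+\tau b_k\\
&\le V\big(S_{k-1}+P(\lambda^{k-1}),\nu^k\big)+\tau(a_k+b_k)\\
&\le V(S_{k-1},\lambda^{k-1})+\tau(a_k+b_k).
\end{aligned}
$$
We have $V(S_0,\lambda^0)=R$, $P(\lambda^0)\ge0$ and $2\tau P(\lambda^k)\le\|\lambda^k-\lambda^\star\|^2$. Therefore
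$$2\tau\sum_{p=1}^k\big(P(\lambda^p)+Q(\mu^p)\big)\le V(S_k,\lambda^k)^2\le\Big(R+\tau\sum_{p=1}^k(a_p+b_p)\Big)^2.\tag{4}$$

If $L(\psi)<\infty$, then $0\le Q(\lambda^\star-Ax^\star)\le L(\psi)\|Ax^\star\|-\|Ax^\star\|^2$. Thus $\|Ax^\star\|\le L(\psi)$, so $Q$ is $2L(\psi)$-Lipschitz and
$$Q(\lambda^p)\le Q(\mu^p)+2\tau L(\psi)b_p.\tag{5}$$
This also holds if $L(\psi)=\infty$, because $b_p=0$ implies $\lambda^p=\mu^p$. Combining (4) and (5) with the convexity of $P+Q$ proves (3). ∎

The main theorem of [3] is a weakening of (3).

**Corollary III.5** (Theorem III.5 in [3], corrected as in Section III-C). *Let $s_p=\sqrt{2L(\psi)b_p+b_p^2}$ and*
$$\Gamma^k=\tau\sum_{p=1}^k(a_p+s_p),\qquad \Lambda^k=\frac{\tau^2}2\sum_{p=1}^ks_p^2 .$$
*Under Assumption III.2, for all $k\ge1$,*
$$D(\lambda^\star)-D(\bar\lambda^k)\le\frac1{2\tau k}\Big(R+2\Gamma^k+\sqrt{2\Lambda^k}\Big)^2.\tag{6}$$
*The inequality remains true if the term $\sqrt{2\Lambda^k}$ is deleted.*

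*Proof.* Since $b_p\le s_p$ and $2L(\psi)b_p\le s_p^2$, the right-hand side of (3), multiplied by $2\tau k$, is at most $(R+\Gamma^k)^2+2(\Gamma^k)^2\le(R+2\Gamma^k)^2$. ∎

**Remark III.6.** If $L(\psi)<\infty$, then (3) gives the rate $O(1/k)$ whenever $\sum\|\delta^k\|$ and $\sum\|\theta^k\|$ are finite. To deduce this rate from (6) when $L(\psi)>0$, one needs the stronger condition $\sum\sqrt{b_k}<\infty$.

**Remark III.7.** Suppose that $\psi$ is $M$-Lipschitz only on its domain, and that $\lambda^1,\dots,\lambda^k$ lie in this domain. The points $\mu^p$ always lie in it. Hence (5) and (3) hold with $M+\|Ax^\star\|$ in place of $2L(\psi)$. In [3, Remark III.7], it is suggested that one may take $L(\psi)=0$ when $\psi$ is an indicator function and the iterates are feasible. Example V.3 shows that this is not valid in general.

#### 1) Linear rate for a quadratic cost

The same half-steps give the linear rate.

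**Theorem III.8.** *Let Assumption III.2 hold with $f(x)=x^THx+h^Tx$, $H\succ0$, and let $A$ have full row rank. Put $G=\frac12AH^{-1}A^T$. Run Algorithm 1 with any step size $0<\tau\le1/\lambda_{\max}(G)$, and let $\gamma=\tau\lambda_{\min}(G)$. Then*
$$\|\lambda^k-\lambda^\star\|\le(1-\gamma)^kR+\tau\sum_{p=1}^k(1-\gamma)^{k-p}(a_p+b_p).$$

*Proof.* The statement $Q\ge0$ does not involve $\tau$, and the proof of (2) is valid for every $\tau>0$. Thus $\|\mu^k-\lambda^\star\|\le\|\tilde\nu^k-\lambda^\star\|$, which gives
$$\|\lambda^k-\lambda^\star\|\le\|\nu^k-\lambda^\star\|+\tau(a_k+b_k).$$
Here $\nu^k-\lambda^\star=(I-\tau G)(\lambda^{k-1}-\lambda^\star)$ and $\|I-\tau G\|=1-\gamma$. The claim follows by induction. ∎

For $\tau=1/\lambda_{\max}(G)$, this is the rate of [3, Theorem III.10]. The error term no longer depends on $L(\psi)$.

### B. Inexact FAMA

> **Algorithm 2** (Inexact FAMA [3]). Set $\hat\lambda^0=\lambda^0$. At iteration $k$, perform Steps 1–3 of Algorithm 1 with $\hat\lambda^{k-1}$ in place of $\lambda^{k-1}$. Then set $\hat\lambda^k=\lambda^k+\frac{k-1}{k+2}(\lambda^k-\lambda^{k-1})$.

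Theorem III.14 of [3] restates a bound for this algorithm from earlier work. The half-step argument does not apply directly, because Step 1 is now evaluated at an extrapolated point. The function $V$ nevertheless replaces the recursion lemma in the usual analysis.

**Theorem III.9.** *Let $\{\lambda^k\}$ be generated by Algorithm 2 under Assumption III.2. For all $k\ge1$,*
$$D(\lambda^\star)-D(\lambda^k)\le\frac2{\tau(k+1)^2}\Big(R+\tau\sum_{p=1}^k(p+1)(a_p+s_p)\Big)^2.$$

The proof is in the appendix. Since $p+1\le2p$, this implies the corrected form of [3, Theorem III.14], again without the term $\sqrt{2\Lambda^k}$.

### C. Discussion: the bound as printed in [3]

Let $L=\rho(A)/\sigma_f$. In our notation, the upper bound printed in [3, Theorem III.5] for $\tau<1/L$ is
$$\frac L{2k}\Bigg(R+2\sum_{p=1}^k\Big(\frac{a_p}L+\frac{\tau s_p}{\sqrt L}\Big)+\Big(\sum_{p=1}^k\frac{\tau^2s_p^2}L\Big)^{1/2}\Bigg)^2.\tag{7}$$
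It is obtained by inserting the proximal error $\epsilon^p=\tau^2s_p^2/2$ into [4, Proposition 1]. This substitution needs two corrections.

- The proposition concerns the step size $1/L$. For a step size $\tau\le1/L$, it must be applied with the Lipschitz constant $1/\tau$ in place of $L$.
- The proximal objective in [3] is $\tau$ times the one in [4]. The error to be inserted is therefore $\epsilon^p/\tau$.

These two changes turn (7) into exactly the right-hand side of (6). Examples V.1 and V.2 show that neither can be omitted. If $\tau=1/L$, and either $L\le1$ or Step 2 is exact, then (6) implies the printed bound without any change.

## IV. Application to distributed optimization

Consider the minimization of $\sum_i f_i(x_i)$ subject to $x_i\in\mathbb C_i$ and $x_i=E_iz$. Each $f_i$ is real-valued and strongly convex, and each $\mathbb C_i$ is nonempty, closed and convex. The matrix $E_i$ selects the components of the global variable $z$ held by agent $i$, and every component is held by some agent.

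Let $E$ stack the matrices $E_i$, and include the local constraints in $f$. This is Problem III.1 with $A=I$, $B=-E$, $c=0$ and $g=0$. The distributed algorithm of [3] starts from $\lambda^0=0$, solves the local problems with errors $\delta_i^k$, averages the local copies of each component, and updates the multipliers.

**Corollary IV.1.** *If a dual solution $\lambda^\star$ exists and $0<\tau\le\min_i\sigma_{f_i}$, then the distributed algorithm satisfies*
$$D(\lambda^\star)-D(\bar\lambda^k)\le\frac1{2\tau k}\Big(R+\tau\sum_{p=1}^k\|\delta^p\|\Big)^2\qquad\text{for all }k\ge1.$$

*Proof.* If $E^T\lambda^{k-1}=0$, the exact minimizer in Step 2 is the average $z^k=(E^TE)^{-1}E^T\tilde x^k$, and Step 3 gives $E^T\lambda^k=0$. By induction, the distributed algorithm is Algorithm 1 with $\theta^k=0$. Theorem III.4 applies. ∎

Compared with [3, Corollary IV.9], the coefficient of the errors is halved, and the inexact local solutions need not be feasible.

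## V. Examples

All variables in this section are scalar, and $c=0$.

**Example V.1** (Step size and sharpness). Fix $k\ge1$ and $0<\tau\le1$. Let $A=1$, $B=0$, $g=0$ and
$$f(x)=\tfrac12x^2+k\tau\max\{x-1,0\}.$$
Then $L=1$, $\psi=0$, $\lambda^\star=0$ and $D(\lambda^\star)=0$. For $1\le\lambda\le1+k\tau$, we have $x(\lambda)=1$ and $D(\lambda)=\frac12-\lambda$.

Starting from $\lambda^0=1+k\tau$ without errors, the iterates are $\lambda^p=1+(k-p)\tau$ for $p\le k$. The gap at $\bar\lambda^k$ is $(1+(k-1)\tau)/2$, whereas (7) equals $(1+k\tau)^2/(2k)$. For $\tau=\frac12$ and $k=4$, these values are $\frac54$ and $\frac98$. Their ratio tends to $1/\tau$ as $k\to\infty$, so the printed bound fails for every $\tau<1/L$.

The same iterates $\lambda^1,\dots,\lambda^k$ arise from $\lambda^0=0$ and the single error $\delta^1=-(1+(k-1)\tau)/\tau$. In both cases, the ratio of the two sides of (3) tends to $1$. Hence neither the coefficient of $R$ nor that of $\sum a_p$ in (3) can be replaced by a smaller constant.

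**Example V.2** (Scaling of the second error). Let $A=B=1$ and $f(x)=\frac\tau2x^2$, and let $g$ be the indicator function of $\{0\}$. Then $L=1/\tau$, so the first correction has no effect. Moreover, $\psi=0$ and $D(\lambda)=-\lambda^2/(2\tau)$.

With $\lambda^0=0$, $\delta^1=0$ and $\theta^1=1$, we get $\lambda^1=-\tau$ and the gap $\tau/2$. Inequality (3) holds with equality. The printed bound (7) equals $9\tau^2/2$, which is too small when $\tau<1/9$.

**Example V.3** (Indicator functions). Let $A=B=1$, $\tau=1$, $f(x)=\frac12(x-5)^2$ and $g(z)=\max\{z,0\}$. Then $\psi$ is the indicator function of $[0,1]$, $\phi(\lambda)=5\lambda+\lambda^2/2$ and $\lambda^\star=0$.

With $\lambda^0=0$, $\delta^1=0$ and $\theta^1=-1$, we get $x^1=5$, $z^1=-5$ and the feasible iterate $\lambda^1=1$. Its gap is $11/2$. Setting $L(\psi)=0$ in (6) or (7) would give the false bound $9/2$. The bound of our Remark III.7 holds with equality.

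## VI. Appendix

### A. Proof of Theorem III.9

We may assume that $L(\psi)b_p<\infty$ for all $p$ under consideration, since the claim is otherwise trivial. At iteration $k$, let $x$ and $z$ be the exact minimizers in Steps 1 and 2. Write
$$y=\hat\lambda^{k-1},\qquad \lambda=\lambda^k,\qquad e=A\delta^k+B\theta^k,\qquad \eta=L(\psi)b_k .$$
For every $w$,
$$
\begin{aligned}
\phi(\lambda)&\le\langle\lambda,Ax\rangle-f(x)+\tfrac1{2\tau}\|\lambda-y\|^2,\\
\psi(\lambda)&\le\langle\lambda,Bz-c\rangle-g(z)+2\tau\eta,\\
D(w)&\le f(x)+g(z)+\langle w,c-Ax-Bz\rangle .
\end{aligned}
$$
The first line is the upper bound on $P$ in Lemma III.3 with $y$ in place of $\lambda^\star$; the proof of that bound did not use the optimality of $\lambda^\star$. For the second, consider the function $\psi-\langle\cdot,Bz-c\rangle+g(z)$. It is nonnegative, it vanishes at $\lambda+\tau B\theta^k$ by (F2), and it is $2L(\psi)$-Lipschitz by the argument preceding (5). The third line follows from the definition of $D$.

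We add the three lines and use $\tau(c-Ax-Bz)=\lambda+\tau e-y$. Expanding the squares gives
$$2\tau\big(D(w)-D(\lambda)\big)+\|\lambda+\tau e-w\|^2\le\|y-w\|^2+\tau^2(\|e\|^2+4\eta).\tag{8}$$

Next we make the standard substitution for accelerated methods, as in [12]. Let $t_k=(k+1)/2$, $u^0=\lambda^0$ and $T_0=0$. For $k\ge1$, let
$$u^k=\lambda^{k-1}+t_k(\lambda^k-\lambda^{k-1}),\qquad T_k=t_k^2\big(D(\lambda^\star)-D(\lambda^k)\big).$$
Choose $w=(1-1/t_k)\lambda^{k-1}+\lambda^\star/t_k$. The definitions of $u^k$ and $\hat\lambda^{k-1}$ give
$$t_k(\lambda-w)=u^k-\lambda^\star,\qquad t_k(y-w)=u^{k-1}-\lambda^\star.$$
We also have $t_k^2(D(w)-D(\lambda))\ge T_k-T_{k-1}$. For $k=1$ this holds because $w=\lambda^\star$. For $k\ge2$ it follows from the concavity of $D$ and $t_k^2-t_k\le t_{k-1}^2$.

Multiplying (8) by $t_k^2$ therefore yields
$$V(T_k,u^k+t_k\tau e)^2\le V(T_{k-1},u^{k-1})^2+t_k^2\tau^2(\|e\|^2+4\eta).$$
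We take square roots and use that $V$ is $1$-Lipschitz in its second argument:
$$
\begin{aligned}
V(T_k,u^k)-V(T_{k-1},u^{k-1})&\le t_k\tau\Big(\|e\|+\sqrt{\|e\|^2+4\eta}\Big)\\
&\le2t_k\tau\sqrt{\|e\|^2+2\eta}\ \le\ (k+1)\tau(a_k+s_k).
\end{aligned}
$$
The second inequality is the concavity of the square root. The third uses $\|e\|\le a_k+b_k$ and $b_k\le s_k$. Summing over the iterations, with $V(T_0,u^0)=R$ and $2\tau T_k\le V(T_k,u^k)^2$, completes the proof. ∎
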